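# On the Sharp Threshold for Tracking Polyak–Łojasiewicz Objectives in Nonstationary Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed objective, the Polyak–Łojasiewicz (PL) inequality serves gradient descent as well as strong convexity does. We show that under distribution shift this holds only up to a critical condition number. For losses satisfying the descent and PL inequalities with $\kappa=L/\mu\le4$, the angle between the negative gradient and the direction to the minimizer is at most $\frac\pi2(\sqrt\kappa-1)$, and this bound is attained. For $\kappa<4$, SGD therefore tracks a drifting minimizer with dimension-free error. Without noise it is exactly minimax optimal in high dimension, so no momentum scheme improves on it. For $\kappa>4$, every algorithm has tracking error exponential in the dimension, even without noise and with a minimizer that moves along a straight line. For losses with Lipschitz gradients, the same transition occurs between $\kappa=5.63$ and $\kappa=5.64$. For large $\kappa$, dimension-free tracking requires $\Theta(\kappa\log\kappa)$ sequential gradients per change of the objective.

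## 1 Introduction

Let $G_t:\mathbb R^d\to\mathbb R$ be a population risk that changes with time, and suppose that a learner must follow

$$\theta_t^\star=\arg\min_\theta G_t(\theta),\qquad G_t(\theta)=\mathbb E_{X_t\sim\Pi_t}[g(\theta,X_t)],\tag{Opt}$$

using one stochastic gradient per round. If each $G_t$ is strongly convex and smooth, the error of SGD splits into a transient, a drift term and a noise term [5, 14]. The bound is free of the dimension, and it depends on the change in $G_t$ only through the movement of the minimizer. Sahu, Hogan and Wells [19] extend this decomposition to Heavy-Ball and Nesterov momentum, and argue that momentum is a liability under drift.

The applications behind this theory, such as policy optimization and continual training of neural networks, are not convex. The usual replacement for strong convexity is the PL inequality [11, 18], and Remark 3.4 of [19] anticipates that the tracking analysis will carry over to PL and quadratic-growth losses.

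There is an obstacle. Proofs under the PL condition use $G_t-\min G_t$ as a potential. This potential can grow by a factor $\kappa$ when the landscape changes, even if the minimizer stays in place. The fault could lie with the proof, with SGD, or with the problem itself. We therefore ask:

> *Can a slowly moving minimizer be tracked under the PL condition, and can any method track it better than SGD?*

**Our contributions.**

1. **A sharp secant inequality for PL functions.** We find the largest possible angle between the negative gradient and the direction to the minimizer. It reaches a right angle at $\kappa=4$. For Lipschitz gradients, the corresponding threshold lies in $[5.63,5.64]$.
2. **The exact minimax error below the threshold.** Without noise, we compute the high-dimensional minimax error at every horizon, and constant-step SGD attains it. With noise, we determine its blow-up as $\kappa\uparrow4$ up to absolute constants.
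3. **A curse of dimensionality above the threshold.** For exponentially many rounds, no learner does appreciably better than standing still. The bound covers randomized learners that see function values and all derivatives. The extension anticipated in [19] thus holds below the threshold and fails above it.
4. **The number of gradients needed to restore tracking.** Of order $\kappa\log\kappa$ sequential queries per round are necessary and sufficient. Under strong convexity, one is enough.

### 1.1 Related Work

#### 1.1.1 Tracking under convexity

Madden, Becker and Dall'Anese [14] give upper and lower bounds for first-order tracking of strongly convex losses. Cutler, Drusvyatskiy and Harchaoui [5] treat stochastic gradients, and Besbes, Gur and Zeevi [3] give minimax regret under a variation budget. Zhang et al. [23] replace strong convexity by convexity with quadratic growth. Kamijima, Marumo and Takeda [10] study acceleration without strong convexity. These results all use convexity, under which the negative gradient never points away from the minimizer.

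#### 1.1.2 The PL condition

The restricted secant inequality [22] implies PL, and the converse fails in general [11]. Guille-Escuret et al. [8] show that gradient descent is exactly optimal under the restricted secant inequality and an upper error bound. Our lower bound below the threshold adapts their argument with a shrinking sphere of candidate minimizers. Yue, Fang and Lin [21] prove that a fixed smooth PL function requires $\Omega(\kappa\log(1/\varepsilon))$ gradients. Gupta, Balakrishnan and Ramdas [9] bound the length of gradient paths. Mourrat [15] shows that two-sided PL conditions do not make descent-ascent converge. We know of no earlier sharp angle bound for PL functions.

#### 1.1.3 Time-varying PL objectives

Known guarantees either bound the change in the function values [12] or take several gradient steps per round [16]. Our lower bounds show that some such addition is unavoidable. Their proofs use random rotations and zero-chains in the manner of [4, 20].

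## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\angle(u,v)\in[0,\pi]$ for the angle between two vectors, and $G^\star=\min G$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We identify $\mathbb R^2$ with $\mathbb C$. Throughout, $0<\mu\le L$ and

$$\kappa=L/\mu,\qquad \alpha=\tfrac\pi2(\sqrt\kappa-1),\qquad q=\sin\big(\min\{\alpha,\pi/2\}\big).$$

### 2.2 Problem setup

**Assumption 2.1 (PL losses).** A loss $G$, together with a measurable map $\nabla G$, belongs to $\mathcal P(\mu,L)$ if it has a unique minimizer $\theta^\star$ and, for all $\theta,\theta'$,

$$G(\theta')\le G(\theta)+\langle\nabla G(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2,\tag{D}$$

$$\|\nabla G(\theta)\|^2\ge2\mu\,(G(\theta)-G^\star).\tag{PL}$$

It belongs to the subclass $\mathcal S(\mu,L)$ if $\nabla G$ is also $L$-Lipschitz.

These are the two inequalities used in Polyak's convergence proof. By (D), $G-\frac L2\|\cdot\|^2$ is concave, so $G$ is continuous and $\nabla G$ is the ordinary gradient wherever that exists. The class $\mathcal P$ allows concave kinks, such as those in a minimum of smooth losses. The class $\mathcal S$ does not.

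**Assumption 2.2 (Predictable shift).** As in [19], there is a filtration $(\mathcal F_t)$ for which the risk $G_t$ is $\mathcal F_{t-1}$-measurable and the sample loss $g_t=g(\cdot,X_t)$ is $\mathcal F_t$-measurable. For a given $\Delta>0$, the noise $\xi_t=\nabla g_t-\nabla G_t$ and the minimizers satisfy, for all $\theta$,

$$\mathbb E[\xi_t(\theta)\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_t(\theta)\|^2\mid\mathcal F_{t-1}]\le\sigma^2,\qquad \mathbb E\|\theta_t^\star-\theta_{t-1}^\star\|^2\le\Delta^2.$$

Any initial randomness is included in $\mathcal F_0$.

In round $t$, a *learner* chooses a query $\psi_{t-1}$ from its earlier feedback and a random seed. It receives feedback on $g_t$ at that point and then reports $\theta_t$. Our upper bounds use only $\nabla g_t(\psi_{t-1})$. Our lower bounds allow any *local* feedback, meaning feedback that is the same for two losses that agree near the query. SGD is the learner

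$$\theta_{t+1}=\theta_t-\gamma\nabla g_{t+1}(\theta_t).\tag{SGD}$$

Its momentum variants, for $\beta\in[0,1)$, are

$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\gamma\nabla g_{t+1}(\psi_t),\tag{SGDM}$$

with $\psi_t=\theta_t$ for Heavy-Ball and $\psi_t=\theta_t+\beta(\theta_t-\theta_{t-1})$ for Nesterov.

For a class $\mathcal C$ of losses, the minimax tracking error is

$$\mathfrak M_{d,T}(\mathcal C)=\inf_{\text{learners}}\ \sup\ \big(\mathbb E\|\theta_T-\theta_T^\star\|^2\big)^{1/2}.$$

The supremum is over sequences in $\mathcal C$ that satisfy Assumption 2.2 with $\theta_0^\star=0$. The learner thus knows the initial minimizer, and standing still gives error at most $T\Delta$. Every hard sequence below is drawn in advance and does not react to the learner.

## 3 Theoretical Results

### 3.1 Sharp secant inequalities

The proofs for this section are in Appendix B.

**Theorem 3.1 (Secant inequality for PL losses).** *Let $G\in\mathcal P(\mu,L)$ with $\kappa\le4$. Then for all $\theta$,*

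$$\langle\nabla G(\theta),\theta-\theta^\star\rangle\ \ge\ \frac{\cos\alpha}{2\sqrt{\mu L}}\Big(\|\nabla G(\theta)\|^2+\mu L\|\theta-\theta^\star\|^2\Big).\tag{3.1}$$

*In particular, $\angle(\nabla G(\theta),\theta-\theta^\star)\le\alpha$ for $\theta\ne\theta^\star$.*

*Conversely, for every $1<\kappa<9$ there are $G\in\mathcal P(\mu,L)$ on $\mathbb R^2$ and $\theta\neq\theta^\star$ with $\nabla G(\theta)=\sqrt{\mu L}\,e^{i\alpha}(\theta-\theta^\star)$.*

Smooth strongly convex functions satisfy (3.1) with coefficient $1/(\mu+L)$, which is always positive. Under PL the best coefficient is $\sin(\pi\sqrt\kappa/2)/(2\sqrt{\mu L})$, which vanishes at $\kappa=4$. The extremal loss is a valley whose floor follows an epicycloid.

Requiring a Lipschitz gradient moves the threshold but does not remove it. Define

$$\kappa_1=2\left(\inf_{0\le s<1}\frac{\arccos(s-1)}{\arccos s}\right)^2-1\approx5.6335.$$

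**Theorem 3.2 (Secant inequality for Lipschitz gradients).** *We have $\kappa_1>5.63$. If $G\in\mathcal S(\mu,L)$ with $\kappa<\kappa_1$, then*

$$\langle\nabla G(\theta),\theta-\theta^\star\rangle\ge\frac\delta L\|\nabla G(\theta)\|^2,\qquad \delta=2\left(1-\sqrt{\frac{\kappa+1}{\kappa_1+1}}\right).$$

*If $\kappa\ge5.64$, the left side is negative for some $G\in\mathcal S(\mu,L)$ on $\mathbb R^2$ and some $\theta$.*

### 3.2 Bounds in expectation

Below the threshold, the familiar three-term bound holds with $\mu$ replaced by an effective curvature $\nu$. The proofs for this section are in Appendix C.

**Theorem 3.3 (Tracking error of SGD).** *Suppose Assumption 2.2 holds, and set*

- *$\bar\gamma=\cos\alpha/\sqrt{\mu L}$ and $\nu=\sqrt{\mu L}\cos\alpha$, if all $G_t\in\mathcal P(\mu,L)$ and $\kappa<4$;*
- *$\bar\gamma=\delta/L$ and $\nu=\delta\mu/\kappa$, if all $G_t\in\mathcal S(\mu,L)$ and $\kappa<\kappa_1$.*

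*Then (SGD) with $0<\gamma\le\bar\gamma$ satisfies*

$$\mathbb E\|\theta_t-\theta_t^\star\|^2\le e^{-\gamma\nu t/2}\|\theta_0-\theta_0^\star\|^2+\frac{4\Delta^2}{\gamma^2\nu^2}+\frac{2\gamma\sigma^2}{\nu}.$$

Momentum does not extend this range. The next result holds for every step size, so it needs no stability cap.

**Proposition 3.4 (Momentum under PL).** *Fix $\gamma>0$, $\beta\in[0,1)$ and $\theta_{-1}=\theta_0\ne0$ in $\mathbb R^2$. Write $\varrho=\limsup_t\|\theta_t\|^{1/t}$. There are noiseless sequences with $\theta_t^\star\equiv0$ on which the following hold.*

1. *In $\mathcal P(\mu,L)$ with $\kappa>4$, and in $\mathcal S(\mu,L)$ with $\kappa\ge5.64$, each variant of (SGDM) diverges: $\varrho>1$.*
2. *In $\mathcal P(\mu,L)$ with $1<\kappa<4$, Heavy-Ball has $1-\varrho\le\frac{1-\beta}{1+\beta}(1-q)$.*

For comparison, SGD with $\gamma=\bar\gamma$ has $\varrho\le q$ on every sequence of the kind in part 2. Heavy-Ball therefore lengthens the worst-case time constant $1/(1-\varrho)$ by a factor of at least $(1+\beta)/(1-\beta)$, however its step size is tuned.

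### 3.3 Minimax bounds

We now consider all learners. The proofs for this section are in Appendix D.

**Theorem 3.5 (Exact minimax error).**

1. *If $\sigma=0$, then for every $\kappa\ge1$ and $T\ge1$,*
$$\lim_{d\to\infty}\mathfrak M_{d,T}(\mathcal P(\mu,L))=\Delta\sum_{j=1}^Tq^j.$$
*This error is guaranteed in every dimension by SGD with $\gamma=\bar\gamma$ when $\kappa<4$, and by standing still when $\kappa\ge4$.*
2. *For every $\sigma\ge0$ and $2\le\kappa<4$,*
$$\sup_{d,T}\mathfrak M_{d,T}(\mathcal P(\mu,L))^2\asymp\frac{\Delta^2}{(4-\kappa)^4}+\left(\frac{\sigma^2\Delta}{\mu^2(4-\kappa)^2}\right)^{2/3},$$
*and constant-step SGD attains this order.*

Part 1 leaves no room, even in the constant, for momentum, restarts, adaptive preconditioning or second-order information. Above the threshold, the failure lasts for exponentially many rounds.

**Theorem 3.6 (Curse of dimensionality).** *Let $\sigma=0$. Let $\mathcal C=\mathcal P(\mu,L)$ with $\kappa>4$, or $\mathcal C=\mathcal S(\mu,L)$ with $\kappa\ge5.64$. For every $\varepsilon>0$ there are $c,d_0>0$, depending only on $\kappa$ and $\varepsilon$, such that*

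$$\mathfrak M_{d,T}(\mathcal C)\ge(1-\varepsilon)T\Delta\qquad\text{for all }d\ge d_0,\ T\le e^{cd}.\tag{3.2}$$

*This remains true if each query is replaced by $e^{cd}$ simultaneous queries. Conversely, $\mathfrak M_{d,T}(\mathcal C)\le5\kappa(9\kappa)^d\Delta$ for all $d$ and $T$. Hence $\sup_T\mathfrak M_{d,T}(\mathcal C)=e^{\Theta(d)}\Delta$ for fixed $\kappa$.*

Each loss in the hard sequence is easy, since gradient descent would minimize it at rate $1-1/\kappa$. The minimizer also moves at constant velocity. The difficulty is that the route to the minimizer begins in a direction unrelated to its location, and this route changes every round.

A learner can escape by taking enough sequential steps before the route changes. The next theorem gives the number needed.

**Theorem 3.7 (Gradients per shift).** *Let $\sigma=0$, and allow $k$ sequential, adaptively chosen queries in each round.*

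1. *If $k\ge\kappa\log(4\kappa)$, gradient descent with step $1/L$ has error at most $\Delta$ on $\mathcal P(\mu,L)$, for all $d$ and $T$.*
2. *There are absolute constants $c_1,\kappa_0>0$ such that (3.2) holds for $\mathcal S(\mu,L)$ whenever $\kappa\ge\kappa_0$ and $k\le c_1\kappa\log\kappa$.*

Part 1 is the standard argument (compare [16, 23]). Its logarithm comes from converting function values into distances. Part 2 shows that no algorithm avoids this cost.

## 4 Conclusion

Strong convexity and the PL condition give gradient descent the same rate on a fixed objective, but they separate sharply under distribution shift. For PL losses, slow movement of the minimizer suffices for dimension-free tracking only below a constant condition number. On $\mathcal P(\mu,L)$, plain SGD is optimal in that range. Above the threshold, a dimension-free guarantee needs something more, such as a bound on how the landscape changes or of order $\kappa\log\kappa$ steps per change.

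**Future work and extensions.** For Lipschitz gradients we have only bracketed the threshold, and its exact value remains open. We have not determined the exponent in Theorem 3.6 or the growth in $d$ at $\kappa=4$. Our hard landscapes change abruptly between rounds. It would be useful to find the critical speed for landscapes that deform gradually, and to treat losses with a manifold of minimizers.

# Appendix

## A Outline of proofs

**Appendix B: secant inequalities.** We minimize the loss along each ray from a given point. This defines a function on the sphere of directions, and (D) and (PL) bound its slope from below. The slope bound limits the angle to the minimizer. An epicycloid gives equality.

**Appendix C: bounds in expectation.** The secant inequalities make an SGD step a contraction. The extremal losses turn (SGDM) into a linear recursion with a complex coefficient.

**Appendix D: minimax bounds.** Near a suitable point, each extremal loss is a round paraboloid with a misleading center. After a random embedding in high dimension, the learner sees only this paraboloid.

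Appendix E collects the technical lemmas, which use none of the other results.

## B Proofs of the secant inequalities

### B.1 Minimizing along rays

Fix $G\in\mathcal P(\mu,L)$ and $\theta\neq\theta^\star$. We translate and replace $G$ by $(G(R\,\cdot)-G^\star)/(LR^2)$ for a suitable $R>0$, so that

$$\theta=0,\qquad L=1,\qquad G^\star=0,\qquad 2G(0)=1.$$

This affects neither $\kappa$ nor (3.1). We may assume $d\ge2$, by adding a coordinate $s$ with loss $s^2/2$. Put $a=\sqrt\kappa$ and write

$$\theta^\star=\zeta u,\qquad-\nabla G(0)=\rho v,\qquad\varphi=\angle(u,v),$$

with unit vectors $u,v$ and $\zeta,\rho>0$. By Lemma E.1, both $\zeta$ and $a\rho$ lie in $[1,a]$.

**Lemma B.1 (Angle bound).** *Let $a\le2$. For all $b,b'\ge0$ with $b+b'\le\pi/2$,*

$$\varphi\le\alpha-\big[a\arcsin(\tfrac\zeta a\sin b)-b\big]-\big[a\arcsin(\rho\sin b')-b'\big].\tag{B.1}$$

*Proof.* For a unit vector $n$, define

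$$m(n)=\min_{t\ge0}\sqrt{2G(tn)}\in[0,1],\qquad H(n)=a\arcsin m(n).$$

By Lemma E.1 the minimum may be restricted to $t\le2a$. So $m$ is continuous, and it vanishes only at $u$.

**Step 1: $H$ has slope at least one.** Suppose $0<m=m(n)<1$. The minimum is attained at some $t>0$. Let $g=\nabla G(tn)$. Minimality along the ray and (D) give $\langle g,n\rangle=0$. Then (D), applied from $tn$ to $0$, gives $1\le m^2+t^2$. Also (PL) gives $\|g\|\ge m/a$. For $n_s=n\cos s-(g/\|g\|)\sin s$ with small $s>0$, (D) yields

$$m(n_s)^2\le m^2-2t\|g\|s+O(s^2)\le m^2-\tfrac2a\,m\sqrt{1-m^2}\,s+O(s^2).$$

Hence $H(n_s)\le H(n)-s+O(s^2)$.

**Step 2: from slope to distance.** We use the variational argument of [6, 7]. Let $m(n_0)<1$ and $0\le b\le\min\{\pi/2,\angle(n_0,u)\}$. For $0<\lambda<1$, let $n$ minimize $H(n)+\lambda\angle(n,n_0)$ over the compact set $\{n:\angle(n,u)\ge b\}$.

Comparison with $n_0$ gives $H(n)\le H(n_0)$, so $m(n)<1$. If $\angle(n,u)>b$, then $m(n)>0$ and Step 1 contradicts minimality. Thus $\angle(n,u)=b$. The ray through $n$ stays at distance at least $\zeta\sin b$ from $\theta^\star$, so Lemma E.1 gives $m(n)\ge(\zeta/a)\sin b$. Comparing with $n_0$ again and letting $\lambda\uparrow1$, we obtain

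$$\angle(n_0,u)-b\le H(n_0)-a\arcsin(\tfrac\zeta a\sin b).\tag{B.2}$$

**Step 3: choice of $n_0$.** If $\langle n_0,v\rangle>0$, then (D) at the origin gives $m(n_0)^2\le1-\rho^2\langle n_0,v\rangle^2<1$. Therefore

$$H(n_0)\le a\big(\tfrac\pi2-\arcsin(\rho\langle n_0,v\rangle)\big)<\pi.\tag{B.3}$$

If $\varphi>\pi/2$, taking $n_0=-u$ and $b=0$ in (B.2) contradicts (B.3). So $\varphi\le\pi/2$.

For $b'>0$, choose $n_0$ on a great circle through $u$ and $v$, at angle $\pi/2-b'$ beyond $v$. Then $\langle n_0,v\rangle=\sin b'$ and $\angle(n_0,u)=\varphi+\pi/2-b'\ge b$. Now (B.2) and (B.3) give (B.1). The case $b'=0$ follows by continuity. ∎

### B.2 Proof of (3.1)

Taking $b=b'=0$ gives $\varphi\le\alpha$. This proves (3.1) for $a=2$, and also for $a=1$, where $\rho=\zeta=1$. So let $1<a<2$. For $p\in[1,a]$, define

$$\Phi(p)=\alpha-a\arcsin\sqrt{\frac{p^2-1}{a^2-1}}+b(p),\qquad b(p)=\arcsin\left(\frac ap\sqrt{\frac{p^2-1}{a^2-1}}\right).$$

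Apply (B.1) with $(b,b')=(b(\zeta),0)$ and with $(b,b')=(0,b(a\rho))$. This gives $\varphi\le\Phi(p)$ for $p=\max\{\zeta,a\rho\}$.

Direct calculation gives $\Phi(1)=\alpha$, $\Phi(a)=0$ and

$$\Phi'(p)=-\frac{a\sqrt{p^2-1}}{p\sqrt{a^2-p^2}}.$$

It follows that

$$\Phi(p)=\int_p^a\frac{a\sqrt{s^2-1}}{s^2}\cdot\frac{s\,ds}{\sqrt{a^2-s^2}}\ge\frac{\sqrt{p^2-1}\sqrt{a^2-p^2}}{a}.$$

Since $\tan\Phi\ge\Phi$,

$$(\log\cos\Phi)'\ge\Phi\,|\Phi'|\ge\frac{p^2-1}p\ge\frac{p^2-1}{p(p^2+1)}=\big(\log(p+p^{-1})\big)'.$$

Integrating from $1$ gives $\cos\Phi(p)\ge\frac12(p+p^{-1})\cos\alpha$.

The ratio $x=a\rho/\zeta$ lies in $[1/p,p]$, so $\cos\varphi\ge\frac12(x+x^{-1})\cos\alpha$. Since $x=\|\nabla G(\theta)\|/(\sqrt{\mu L}\,\|\theta-\theta^\star\|)$, this is (3.1). ∎

### B.3 The extremal loss

Let $a>1$ and $\pi/2<\omega_0<3\pi/2$, with $\omega_0\le a\pi/2$. Consider the epicycloid arc

$$w(\omega)=e^{i\omega}\Big(\cos\frac\omega a-\frac ia\sin\frac\omega a\Big),\qquad0\le\omega\le\omega_0.$$

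It satisfies

$$w'(\omega)=(1-a^{-2})\cos(\omega/a)\,ie^{i\omega},\qquad1-|w(\omega)|^2=(1-a^{-2})\sin^2(\omega/a).\tag{B.4}$$

Let $K$ be its convex hull and $w_0=w(\omega_0)$. The set $K$ lies in the closed unit disk and meets the unit circle only at $w(0)=1$.

**Lemma B.2 (Normals of the arc).**

1. *If a point $w$ of the arc maximizes $\langle y,\cdot\rangle$ over $K$, then*
$$1-|w|^2\le(a^2-1)|y-w|^2.\tag{B.5}$$
2. *There is a nonempty open cone $N$ such that $w_0$ is the only maximizer for every $y\in N$.*

*Proof.* For part 1, let $w=w(\omega)$. The case $\omega=0$ is trivial. If $\omega>0$, then $\langle y,ie^{i\omega}\rangle\ge0$, because otherwise $\langle y,w(\cdot)\rangle$ would be strictly decreasing just before $\omega$. Also $\langle w,ie^{i\omega}\rangle=-a^{-1}\sin(\omega/a)$. Hence $|y-w|\ge a^{-1}\sin(\omega/a)$, and (B.4) gives (B.5).

For part 2, let $y=e^{i(\omega_0+\epsilon)}$ with $\epsilon>0$ small. On $(0,\omega_0)$, the derivative of $\langle y,w(\omega)\rangle$ has the sign of $\sin(\omega_0+\epsilon-\omega)$. It changes sign at most once, from negative to positive, so the maximum is attained only at endpoints. As $\epsilon\to0$, the value at $\omega=0$ tends to $\cos\omega_0<0$, and the value at $\omega_0$ tends to $\cos(\omega_0/a)\ge0$. So the positive multiples of these $y$, for all sufficiently small $\epsilon$, form a suitable cone. ∎

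*Proof of the converse in Theorem 3.1.* Take $a=\sqrt\kappa\in(1,3)$ and $\omega_0=a\pi/2$, so that $w_0=e^{i\alpha}/a$. Define

$$f(y)=\min_{w\in K}\Big\{\tfrac12|y-w|^2+\tfrac12(1-|w|^2)\Big\}=\tfrac12|y|^2+\tfrac12-\max_{w\in K}\langle y,w\rangle.\tag{B.6}$$

Set $\nabla f(y)=y-w(\omega)$, where $\omega$ is the largest maximizing parameter. The function $f$ is nonnegative and vanishes only at $1$. It satisfies (D) with $L=1$, because the active paraboloid lies above it and touches it at $y$. By (B.5), $2f\le a^2|\nabla f|^2$. Thus $f\in\mathcal P(1/\kappa,1)$.

At the origin, $\nabla f(0)=-w_0=a^{-1}e^{i\alpha}(0-1)$. So $G=Lf$ has the required property. ∎

### B.4 Proof of Theorem 3.2

Both halves pass between $\mathcal S$ and $\mathcal P$ through quadratic envelopes, as in Lasry–Lions regularization [13].

**The inequality.** Scale the loss so that $L=2$ and its minimum is $0$, and call it $F$. Define

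$$G(y)=\min_x\{F(x)+\|x-y\|^2\}.$$

The expression in braces is convex and coercive in $x$. So minimizers exist, and $x$ is one exactly when $y=x+g/2$ with $g=\nabla F(x)$. For such $x$, put $a^2=(\kappa+1)/2$. Then

$$2G(y)=2F(x)+\tfrac12\|g\|^2\le a^2\|g\|^2,\qquad G(y+h)\le G(y)+\langle g,h\rangle+\tfrac12\|h\|^2.$$

The second bound uses the candidate $x+h/2$. Hence $G\in\mathcal P(a^{-2},1)$, with the same minimizer as $F$, for any such choice of $g$ as $\nabla G(y)$.

Let $a_1$ be the infimum in the definition of $\kappa_1$. Then $1\le a<a_1\le2$ and $\delta=2(1-a/a_1)\in(0,1]$.

Fix $x\neq\theta^\star$, and apply Section B.1 at $y=x+g/2$ with $\nabla G(y)=g$. After a dilation, $2G(y)=1$, $\|g\|=\rho$ and $\|y-\theta^\star\|=\zeta$. Put $\vartheta=\arccos(\rho/2)$ and $s=\rho^2/2$, so that $2\vartheta=\arccos(s-1)$. With $b=0$ and $b'=\pi/2-\vartheta$, (B.1) reads

$$\varphi\le a\arccos s-\vartheta\le(2a/a_1-1)\vartheta=(1-\delta)\vartheta.$$

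Concavity of the cosine on $[0,\pi/2]$ gives $\cos\varphi-\cos\vartheta\ge\delta(1-\cos\vartheta)\ge\delta/2$. Since $\zeta\ge1\ge\rho$,

$$\langle g,x-\theta^\star\rangle=\rho\,(\zeta\cos\varphi-\rho/2)\ge\delta\rho/2\ge\delta\|g\|^2/L.$$

**The value of $\kappa_1$.** The derivative of $\arccos(s-1)-a\arccos s$ has the sign of $2a^2s-(a^2-1)s^2-1$, which increases on $[0,1]$. For $a=1.821$, the minimum is therefore at $s=0.15968\ldots$, where the value is $0.0002\ldots>0$. So $a_1\ge1.821$ and $\kappa_1>5.63$.

**The counterexample.** Take $a=1.822$ and $\omega_0=2.5$ in Section B.3. Then $w_0=0.16388\ldots+0.54917\ldots i$, and

$$1<|w_0-1|=1.0003\ldots<1.0006\ldots=a\operatorname{Im}w_0.\tag{B.7}$$

Define

$$F(x)=\min_{w\in K}\Big\{|x-w|^2+\tfrac12(1-|w|^2)\Big\}=\tfrac12\operatorname{dist}(2x,K)^2-|x|^2+\tfrac12.\tag{B.8}$$

This function is nonnegative and vanishes only at $1$. Let $w$ be the projection of $2x$ onto $K$, and let $y=2x-w$, which is an outer normal at $w$. Then $\nabla F(x)=2x-2w=y-w$. Reflection in a convex set is nonexpansive, so $\nabla F$ is $2$-Lipschitz.

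We check (B.5) for every $x$. If $w$ is on the arc, Lemma B.2 applies. Otherwise, since $\omega_0<\pi$, the boundary of $K$ consists of the arc and the chord $[1,w_0]$. So $y=tn$ with $t\ge0$, where $n$ is the outer unit normal of the chord.

The arc turns counterclockwise and $\operatorname{Im}w_0>0$, so the line of the chord separates $K$ from the origin. Its distance from the origin is $\operatorname{Im}w_0/|w_0-1|>1/a$, by (B.7). Thus $\langle w,n\rangle\le-1/a$. Both $|w|$ and $|y-w|$ are then at least $1/a$, which gives (B.5).

It follows that

$$2F=\tfrac12|\nabla F|^2+1-|w|^2\le(a^2-\tfrac12)|\nabla F|^2.$$

So $F/2\in\mathcal S(1/\kappa_2,1)$ with $\kappa_2=2a^2-1<5.64$. At $x=w_0/2$ we have $\nabla F(x)=-w_0$, and

$$\langle\nabla F(x),x-1\rangle=\tfrac12\big(1-|w_0-1|^2\big)<0.\qquad\blacksquare$$

## C Proofs of the bounds in expectation

### C.1 Proof of Theorem 3.3

Let $z=\theta_{t-1}-\theta_t^\star$ and $g=\nabla G_t(\theta_{t-1})$. In both cases,

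$$2\langle g,z\rangle\ge\bar\gamma\|g\|^2+\nu\|z\|^2.$$

This is (3.1) in the first case. In the second it follows from Theorem 3.2 and $\|g\|\ge\mu\|z\|$. Hence $\|z-\gamma g\|^2\le(1-\gamma\nu)\|z\|^2$.

Put $\epsilon_t^2=\mathbb E\|\theta_t-\theta_t^\star\|^2$. The vector $z-\gamma g$ is $\mathcal F_{t-1}$-measurable, so it is uncorrelated with the noise. By Minkowski's inequality,

$$\epsilon_t^2\le(1-\gamma\nu)(\epsilon_{t-1}+\Delta)^2+\gamma^2\sigma^2.\tag{C.1}$$

With $s=\gamma\nu\le1$, Young's inequality bounds the right side by $(1-s/2)\epsilon_{t-1}^2+2\Delta^2/s+\gamma^2\sigma^2$. Summing the geometric series proves the theorem. ∎

### C.2 Proof of Proposition 3.4

Suppose a planar loss $f$ with minimizer $0$ has $\nabla f(x_0)=\lambda x_0$ for some $x_0\ne0$ and $\lambda\in\mathbb C\setminus\{0\}$. Given a query $\psi\ne0$, put $c=\psi/x_0$. The loss $|c|^2f(\cdot/c)$ is in the same class and has gradient $\lambda\psi$ at $\psi$. At $\psi=0$ we use $f$ itself. Since (SGDM) is deterministic, this sequence of losses can be fixed in advance.

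The iterates then obey a linear recursion, with characteristic equation

$$z^2-(1+\beta-\gamma\lambda)z+\beta=0\quad\text{(Heavy-Ball)},\qquad z^2=(1-\gamma\lambda)\big((1+\beta)z-\beta\big)\quad\text{(Nesterov)}.$$

Let $z_1,z_2$ be the roots, with $|z_1|\ge|z_2|$. Neither equals $1$, and $\theta_t-z_2\theta_{t-1}=z_1^t(1-z_2)\theta_0$. So $\varrho=|z_1|$.

For Heavy-Ball, write $z_1=\varrho e^{i\omega}$, where $\varrho\ge\sqrt\beta$. Put $A=\varrho+\beta/\varrho$ and $B=\varrho-\beta/\varrho$. We obtain the usual ellipse (see [1]):

$$\gamma\lambda=1+\beta-A\cos\omega-iB\sin\omega.\tag{C.2}$$

*Part 1.* Theorems 3.1 and 3.2 provide $\lambda$ with $\operatorname{Re}\lambda<0$. For Heavy-Ball, (C.2) gives $A>1+\beta$, so $\varrho>1$. For Nesterov, the right side of the characteristic equation has modulus greater than $1$ on the unit circle. By Rouché's theorem, one root lies inside the circle and the other outside.

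*Part 2.* Take $\lambda=\sqrt{\mu L}\,e^{i\alpha}$. Multiply (C.2) by $e^{-i\alpha}$ and take imaginary parts:

$$(1+\beta)q=Aq\cos\omega-B\cos\alpha\sin\omega\le\sqrt{B^2+4\beta q^2}.$$

Thus $B\ge(1-\beta)q$. If $\varrho\ge1$ there is nothing to prove. Otherwise,

$$(1+\beta)(1-\varrho)\le(1+\beta/\varrho)(1-\varrho)=1-\beta-B\le(1-\beta)(1-q).\qquad\blacksquare$$

## D Proofs of the minimax bounds

In this appendix $\mathcal C$ denotes either $\mathcal P$ or $\mathcal S$. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Write $\chi_M(x)=\chi(\|x\|/M)$.

If $u$ is uniform on the unit sphere of an $n$-dimensional subspace and $x$ is fixed, then by [2, Lemma 2.2],

$$\mathbb P\big(|\langle x,u\rangle|>\epsilon\|x\|\big)\le2e^{-n\epsilon^2/2}.\tag{D.1}$$

### D.1 Constructing hard losses

Call $f\in\mathcal C(\mu_0,L_0)$ *normalized* if $\mu_0<1\le L_0$, $f^\star=0$, its minimizer is a unit vector, and $f=\frac12\|x\|^2+E(x)$ with $\nabla E$ bounded.

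A *decoy of depth $k$* is a normalized loss on $\mathbb R^{k+1}$ whose minimizer is the last basis vector and which has the following property. For some $\eta>0$ and each $j\le k$, the function $E$ is differentiable and depends only on $x_1,\dots,x_j$ on the set

$$\{x:|x_i|<\eta\text{ for all }i\ge j\}.$$

**Lemma D.1 (Planar losses).** *In each case below there is a normalized loss on $\mathbb R^2$, with minimizer $u$, such that $E(x)=E(0)-\rho\langle x,v\rangle$ near the origin for some unit vector $v$ and $\rho>0$.*

1. *For $1<a<2$, it lies in $\mathcal P(a^{-2},1)$, and $(\rho,\angle(u,v))$ is arbitrarily close to $(1/a,\frac\pi2(a-1))$.*
2. *For $2<a<3$, it lies in $\mathcal P(a^{-2},1)$ and $u\perp v$.*
3. *It lies in $\mathcal S(1/\kappa_2,1)$ and $u\perp v$.*

*In cases 2 and 3 it is a decoy of depth $1$ in the basis $(v,u)$.*

*Proof.* Let $f$ be the loss (B.6) in cases 1 and 2, and half the loss (B.8) in case 3. Put $p_0=0$ and $p_0=w_0/2$ respectively. By Lemma B.2, on the open set $p_0+N$ the function $f$ equals $\frac12|\cdot-w_0|^2$ plus a positive constant. This set excludes $1$, where $f$ vanishes. It also excludes $w_0$, by (PL).

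For $p\in p_0+N$ and $R=|1-p|$, the loss $f(p+Rx)/R^2$ is normalized. It has the stated form, with $u=(1-p)/R$ and $\rho v=(w_0-p)/R$.

Case 1 follows by letting $p\to p_0$. In cases 2 and 3, $\langle1-p,w_0-p\rangle$ is negative at $p_0$ and tends to $+\infty$ along any ray of $p_0+N$. Choose a point $p$ where it vanishes. ∎

**Lemma D.2 (Deep decoys).** *For all large integers $n$, there is a decoy of depth $k=\lfloor\frac14n\log n\rfloor$ in a class $\mathcal S(\mu_0,L_0)$ with $L_0/\mu_0\lesssim n$.*

*Proof.* As in [21], we use a chain with geometrically shrinking links. Let $c_0$ be the constant of Lemma E.3. Put $\ell_i=c_0n^{-1/2}(1-1/n)^i$ for $0\le i\le k$, and $\ell_{k+1}=1$. Then $\sum_{i=1}^k\ell_i^2\le c_0^2$, and $\ell_k\ge c_0n^{-5/6}\ge1/n$ for large $n$.

On the box $Q=\prod_{i=1}^{k+1}[0,\ell_i]$, define

$$\phi(s)=\sum_{i=1}^{k+1}\ell_{i-1}(\ell_i-s_i)+4\sum_{i=1}^ks_{i+1}(\ell_i-s_i),\qquad f(x)=\min_{s\in Q}\Big\{\tfrac12\|x-s\|^2+\tfrac1{16}\phi(s)\Big\}.$$

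Since $\|\nabla^2\phi\|\le8$, the inner problem is $\frac12$-strongly convex. Its solution $s(x)$ is therefore $2$-Lipschitz, and $\nabla f(x)=x-s(x)$ is $3$-Lipschitz. The function $f$ is nonnegative and vanishes only at $\ell=(\ell_1,\dots,\ell_{k+1})$. With the conventions $s_0=\ell_0$ and $s_{k+2}=0$,

$$\partial_i\phi(s)=-\ell_{i-1}-4s_{i+1}+4(\ell_{i-1}-s_{i-1}).$$

**The PL inequality.** Let $s=s(x)$. If $s=\ell$, then $2f=\|\nabla f\|^2$. Otherwise let $i$ be the first index with $s_i<\ell_i$. Then $\partial_i\phi\le-\ell_{i-1}$, and optimality gives $s_i-x_i\ge\ell_{i-1}/16$. Using $\ell_k\le n\ell_k^2$,

$$\phi(s)\le5\sum_{j=i}^{k+1}\ell_{j-1}\ell_j\le5(n\ell_{i-1}^2+\ell_k)\le10n\ell_{i-1}^2.$$

Hence $2f\le(1+320n)\|\nabla f\|^2$.

**The chain property.** Let $j\le k$, and suppose $|x_i|<\eta:=\ell_k/16$ for all $i\ge j$. Let $s$ solve the inner problem on the face $s_{j+1}=\dots=s_{k+1}=0$. Optimality gives $s_j\le\eta+\ell_{j-1}/16\le\ell_j/2$.

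For $i>j$ it follows that $\partial_i\phi(s)\ge\ell_{i-1}\ge\ell_k$. The $i$th partial derivative of the inner objective is then at least $\ell_k/16-\eta=0$. So $s$ solves the problem on all of $Q$, and $f(x)-\frac12\|x\|^2$ depends only on $x_1,\dots,x_j$.

**The minimizer.** Use Lemma E.3(2) to move the minimizer from $\ell$ to the last basis vector, a distance of at most $c_0$. This changes the condition number by a bounded factor. It changes $f$ only on a bounded set where $x_{k+1}\ge1/2$, so the chain property survives. ∎

### D.2 From decoys to exponential lower bounds

**Lemma D.3 (Hiding the minimizer).** *If $\mathcal C(\mu_0,L_0)$ contains a decoy of depth $k$ and $L_0/\mu_0<\kappa$, then (3.2) holds on $\mathcal C(\mu,L)$ for learners with $k$ sequential queries per round. Each query may be a batch of $e^{cd}$ points.*

*Proof.* After multiplying all losses by a constant, assume $\mu<\mu_0$ and $L_0<L$. Fix a large $M\ge2$ and then a small $\epsilon>0$. Neither will depend on $d$.

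**Step 1: the losses.** Draw a uniform unit vector $u\in\mathbb R^d$. Independently for each $t\le T$, draw a uniform orthonormal frame $v_{t,1},\dots,v_{t,k}$, also independent of $u$. Let $\tilde u_t$ be the normalized projection of $u$ onto the orthogonal complement of this frame.

Let $\mathcal A$ be the event that $|\langle u,v_{t,i}\rangle|\le\epsilon$ for all $t$ and $i$. On $\mathcal A$ we have $\|u-\tilde u_t\|\le2\sqrt k\,\epsilon$. Start from

$$\tfrac12\|x\|^2+\chi_M(x)\,E\big(\langle x,v_{t,1}\rangle,\dots,\langle x,v_{t,k}\rangle,\langle x,\tilde u_t\rangle\big),$$

and move its minimizer from $\tilde u_t$ to $u$ by Lemma E.3(2). Call the result $f_t$. The added directions carry the loss $\frac12\|\cdot\|^2$, which preserves the class because $\mu_0<1\le L_0$. So Lemma E.3 gives $f_t\in\mathcal C(\mu,L)$ for large $M$ and small $\epsilon$. Off $\mathcal A$, let $f_t=\frac12\|x-u\|^2$.

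Set $g_t(\theta)=G_t(\theta)=(t\Delta)^2f_t(\theta/(t\Delta))$. Then $\theta_t^\star=t\Delta u$, so Assumption 2.2 holds.

**Step 2: a run that ignores $u$.** Run the learner with the same seed, but answer the $j$th query of round $t$ as if $f_t$ were

$$\tfrac12\|x\|^2+\chi_M(x)\,E\big(\langle x,v_{t,1}\rangle,\dots,\langle x,v_{t,j}\rangle,0,\dots,0\big).$$

This auxiliary run is independent of $u$. Its $j$th query in round $t$ is determined by the seed, the earlier frames and $v_{t,1},\dots,v_{t,j-1}$. Given these, each $v_{t,i}$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-k$.

Let $\mathcal B$ be the event that every such query $\psi$ satisfies

$$|\langle\psi,u\rangle|\le\epsilon\|\psi\|,\qquad|\langle\psi,v_{t,i}\rangle|\le\epsilon\|\psi\|\quad(i\ge j),$$

and that the final report satisfies $|\langle\theta_T,u\rangle|\le\epsilon\|\theta_T\|$. Take $c=\epsilon^2/8$. By (D.1) and a union bound, $\mathbb P(\mathcal A\cap\mathcal B)\to1$ as $d\to\infty$, uniformly over horizons and batch sizes of at most $e^{cd}$.

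**Step 3: the two runs agree.** Work on $\mathcal A\cap\mathcal B$, and let $x=\psi/(t\Delta)$ be a rescaled auxiliary query. If $\|x\|>2M$, both losses equal $\frac12\|\cdot\|^2$ near $x$.

If $\|x\|\le2M$ and $\epsilon$ is small, the inner products of $x$ with $\tilde u_t$ and with $v_{t,i}$, $i\ge j$, are less than $\eta$ in modulus. Also $\|x-u\|>1/2$, so moving the minimizer has no effect near $x$. By the decoy property, the two losses again agree near $x$.

By induction, the true and auxiliary runs coincide on $\mathcal A\cap\mathcal B$. There, $\|\theta_T-T\Delta u\|\ge\sqrt{1-\epsilon^2}\,T\Delta$. This gives (3.2) for small $\epsilon$ and large $d$. ∎

*Proof of Theorem 3.6.* The lower bound follows from Lemmas D.1 and D.3. For $\mathcal P$, take $2<a<\min\{3,\sqrt\kappa\}$. For $\mathcal S$, use $\kappa_2<5.64$.

For the upper bound, put $J=\lfloor(9\kappa)^d\rfloor$ and $R=4\kappa J\Delta$. A ball of radius $R$ has an $R/(4\kappa)$-net with at most $(1+8\kappa)^d$ points, and hence with at most $J$ points. We use $\mu\|\theta-\theta^\star\|\le\|\nabla G(\theta)\|\le L\|\theta-\theta^\star\|$, from Lemma E.1.

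Suppose first that the drift is at most $\Delta$ in every round. The learner works in epochs of $J$ rounds, each starting from a center $p$ within $R$ of the minimizer. It queries the net around $p$ while reporting $p$. The point with the smallest gradient becomes the next center.

Some queried gradient has norm at most $L(R/(4\kappa)+J\Delta)=2LJ\Delta$. So the new center is within $2\kappa J\Delta+J\Delta\le R$ of the minimizer at the end of the epoch. The error never exceeds $R+J\Delta\le5\kappa J\Delta$.

For drift bounded only in mean square, the learner chooses the radius from the data. It first queries $p$ and sets $R=\|\nabla G_t(p)\|/\mu$, so that $R/\kappa\le\|p-\theta_t^\star\|\le R$. Each round of the epoch is then spent as follows. Cover the ball by a net of spacing $R/(2\kappa)$, which needs at most $J_0=\lfloor(1+4\kappa)^d\rfloor$ points, and move to the net point with the smallest gradient. Let $R'$ be the norm of that gradient divided by $\mu$, and repeat with the new center and radius $R'$.

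Each center lies within its radius of the minimizer at the time it was queried. Let $D$ be the path length of the minimizer over the current and preceding sweeps, so that $\|D\|_{L^2}\le2J_0\Delta$. Then $R'\le R/2+\kappa D$. Starting from $p=0$ and $R=0$, which needs no initial query, induction gives $\|R\|_{L^2}\le4\kappa J_0\Delta$. The error is at most $R+D$, whose $L^2$ norm is at most $(4\kappa+2)J_0\Delta\le5\kappa(9\kappa)^d\Delta$. ∎

*Proof of Theorem 3.7.* By (D) and (PL), a step of size $1/L$ multiplies $G_t-G_t^\star$ by at most $1-1/\kappa$. By Lemma E.1, $k$ steps multiply the distance to the minimizer by at most $\sqrt\kappa\,e^{-k/(2\kappa)}\le1/2$. The error thus satisfies $\epsilon_t\le(\epsilon_{t-1}+\Delta)/2$, which proves part 1.

For part 2, apply Lemmas D.2 and D.3 with $n=\lfloor\kappa/C\rfloor$, for a large absolute constant $C$. ∎

### D.3 Proof of Theorem 3.5

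**Upper bounds.** Let $\kappa<4$. For $\sigma=0$ and $\gamma=\bar\gamma$, (C.1) becomes $\epsilon_t\le q(\epsilon_{t-1}+\Delta)$, which gives the bound in part 1. For $\kappa\ge4$, standing still gives $T\Delta$.

For part 2, use Theorem 3.3 with $\gamma=\min\{\bar\gamma,(\Delta^2/(\nu\sigma^2))^{1/3}\}$. Here $\bar\gamma\nu=\cos^2\alpha$, $\cos\alpha\asymp4-\kappa$ and $\nu\asymp\mu(4-\kappa)$.

**Step 1: the hard sequence.** By inclusion of the classes, it suffices to treat $1<\kappa\le4$. Take $1<a<\sqrt\kappa$ and a loss from Lemma D.1(1), with angle $\varphi\in(0,\pi/2)$. Put $\lambda=a^2\mu\rho$. The pair $(\varphi,\lambda)$ can be made arbitrarily close to $(\alpha,\sqrt{\mu L})$.

Define deterministic numbers by $r_0=0$ and

$$R_t=r_{t-1}+\Delta,\qquad c_t=\frac{\lambda R_t\cos\varphi}{\sqrt{\lambda^2R_t^2+\sigma^2/25}},\qquad r_t=R_t\sqrt{1-c_t^2}.$$

Fix $T$ and let $d>T+3$. Let $p_1=0$, and let $u_1$ be a uniform unit vector. In round $t$, draw a uniform orthonormal pair $(u_t',n_t)$ orthogonal to $u_t,e_1,\dots,e_{t-1}$. Put $v_t=u_t\cos\varphi+u_t'\sin\varphi$, and let $e_t$ be the unit vector along $\lambda R_tv_t+\frac\sigma5n_t$. Then $\langle e_t,u_t\rangle=c_t$. Define

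$$u_{t+1}=\frac{u_t-c_te_t}{\sqrt{1-c_t^2}},\qquad p_{t+1}=p_t+c_tR_te_t.$$

Let $E_t$ be the planar function $E$, placed in the span of $u_t,u_t'$ with $(u,v)\mapsto(u_t,v_t)$ and composed with orthogonal projection onto that plane. With $x=(\theta-p_t)/R_t$, set

$$G_t(\theta)=a^2\mu R_t^2\Big(\tfrac12\|x\|^2+\chi_M(x)E_t(x)\Big),\qquad g_t(\theta)=G_t(\theta)-\tfrac\sigma5R_t\,\chi_M(x)\langle x,n_t\rangle.$$

For large $M$, independent of $d$, Lemma E.3(1) gives $G_t\in\mathcal P(\mu,L)$. Its minimizer is

$$\theta_t^\star=p_t+R_tu_t=p_{t+1}+r_tu_{t+1},$$

so consecutive minimizers are exactly $\Delta$ apart. The gradient noise has norm at most $\frac\sigma5(1+4)=\sigma$. It is conditionally centered, because $n_t$ is symmetric given the past and $u_t'$. Thus Assumption 2.2 holds, with $u_t'$ included in $\mathcal F_{t-1}$.

**Step 2: the learner sees only $e_1,e_2,\dots$.** Suppose $\|x\|>2M$, or the projection of $x$ onto the plane is small enough. Then near $x$, the loss $g_t$ equals

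$$a^2\m u R_t^2\Big(\tfrac12\|x\|^2+\chi_M(x)E(0)\Big)-R_t\,\chi_M(x)\big\langle x,\lambda R_tv_t+\tfrac\sigma5n_t\big\rangle,$$

where the leading coefficient is $a^2\mu R_t^2$, as in $G_t$. This function of $\theta$ is determined by $e_1,\dots,e_t$. Consider the auxiliary run in which it supplies all feedback.

The joint law of our vectors is rotation invariant. So, given $e_1,\dots,e_{t-1}$, each of $u_t$ and $u_t'$ is uniform on the unit sphere orthogonal to them. By (D.1), with probability $1-o(1)$ as $d\to\infty$, every auxiliary query has one of the two properties above. The two runs then coincide.

The same bound applies to $u_{T+1}$ and the auxiliary vector $\theta_T-p_{T+1}$. It gives $\|\theta_T-\theta_T^\star\|\ge(1-o(1))r_T$ with probability $1-o(1)$, uniformly over learners. Hence

$$\liminf_{d\to\infty}\mathfrak M_{d,T}\ge r_T.$$

**Step 3: solving the recursion.** If $\sigma=0$, then $r_T=\Delta\sum_{j=1}^T\sin^j\varphi$. Letting $\varphi\to\alpha$ proves part 1.

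For part 2, let $R=\sup_tR_t$, which is finite by the upper bound. We have $r_t-r_{t-1}\ge\Delta-R_tc_t^2$, so boundedness forces

$$\Delta\le\sup_tR_tc_t^2\le\cos^2\varphi\cdot\min\{R,\ 25\lambda^2R^3/\sigma^2\}.$$

For $\kappa\ge2$ we may take $\sin\varphi\ge1/2$, and then $\sup_tr_t\ge R/2$. Letting $(\varphi,\lambda)\to(\alpha,\sqrt{\mu L})$ gives

$$\sup_{d,T}\mathfrak M_{d,T}\gtrsim\frac{\Delta}{\cos^2\alpha}+\Big(\frac{\sigma^2\Delta}{\nu^2}\Big)^{1/3}.\qquad\blacksquare$$

## E Technical Lemmas

The first lemma is standard for smooth losses [11]. We include a proof that covers $\mathcal P$.

**Lemma E.1 (Growth bounds).** *Let $G\in\mathcal P(\mu,L)$ and $r=\sqrt{2(G-G^\star)}$. Then*

$$\sqrt\mu\,r(\theta)\le\|\nabla G(\theta)\|\le\sqrt L\,r(\theta),\qquad\sqrt\mu\,\|\theta-\theta^\star\|\le r(\theta)\le\sqrt L\,\|\theta-\theta^\star\|.$$

*Proof.* The first inequality is (PL). The second is (D) with $\theta'=\theta-\nabla G(\theta)/L$. It implies $\nabla G(\theta^\star)=0$, so (D) at $\theta^\star$ gives the fourth.

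For the third, fix $0<\lambda<\sqrt\mu$ and let $y$ minimize $r(y)+\lambda\|y-\theta\|$. If $r(y)>0$, then (D) and (PL) show that $r$ decreases at rate at least $\sqrt\mu$ in the direction $-\nabla G(y)$. This contradicts minimality. Hence $y=\theta^\star$ and $\lambda\|\theta-\theta^\star\|\le r(\theta)$. Let $\lambda\uparrow\sqrt\mu$. ∎

**Lemma E.2 (Curvature bounds are local).** *Let $f$ be continuous, and suppose that at every $x$,*

$$f(x+h)-f(x)-\langle g(x),h\rangle\le\tfrac L2\|h\|^2+o(\|h\|^2).$$

*Then (D) holds with $\nabla f=g$. If the bound holds for the absolute value of the left side, then $g$ is $L$-Lipschitz.*

*Proof.* For $L'>L$, the function $f-\frac{L'}2\|\cdot\|^2$ has negative second differences at each point for all small nonzero steps. On any segment, its difference from an affine function therefore has no interior minimum. So it is concave, and $g(x)-L'x$ is a supergradient at $x$. Letting $L'\downarrow L$ gives (D).

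In the two-sided case, the same argument applies to $-f$. So $f+\frac L2\|\cdot\|^2$ is differentiable, convex, and satisfies (D) with constant $2L$. By [17, Theorem 2.1.5], its gradient $\tilde g$ satisfies $\|\tilde g(x)-\tilde g(y)\|^2\le2L\langle\tilde g(x)-\tilde g(y),x-y\rangle$. Expanding gives $\|g(x)-g(y)\|\le L\|x-y\|$. ∎

**Lemma E.3 (Modifying a loss).** *Let $f\in\mathcal C(\mu,L)$ have minimizer $x^\star$, where $\mathcal C$ is $\mathcal P$ or $\mathcal S$.*

1. *Suppose $f=\frac12\|x\|^2+E$ is normalized, with $|E(0)|\le B$ and $\|\nabla E\|\le B$. For $\epsilon>0$ and all $M\ge M_0(B,\mu,\epsilon)$, the function $\frac12\|x\|^2+\chi_ME$ lies in $\mathcal C(\mu,L+\epsilon)$ and has minimizer $x^\star$.*
2. *There are absolute constants $C_0$ and $c_0=1/(2C_0)$ with the following property. If $\|b\|\le c_0$, some loss in $\mathcal C\big((1-C_0\|b\|)\mu,(1+C_0\|b\|)L\big)$ has minimizer $x^\star+b$, has the same minimum as $f$, and agrees with $f$ outside the ball of radius $1/2$ around $x^\star+b$.*

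*Proof.* Gradients are defined by the product and chain rules, and curvature is checked with Lemma E.2.

*Part 1.* The function is unchanged on $\|x\|\le M$. On $M\le\|x\|\le2M$ we have $|E|=O(BM)$, $\|\nabla\chi_M\|=O(1/M)$ and $\|\nabla^2\chi_M\|=O(1/M^2)$. The upper curvature is therefore at most $1+\chi_M(L-1)+O(B/M)$. For $\mathcal S$, the lower curvature is at least $1-\chi_M(L+1)-O(B/M)$. Both are within the required range for large $M$.

For $\|x\|\ge M$, the gradient is $x+O(B)$, and twice the value is $\|x\|^2+O(B\|x\|)$. For large $M$ the value there is positive, and (PL) holds because $\mu<1$.

*Part 2.* Let $\Psi(x)=x-\chi(4\|x-x^\star-b\|)\,b$. Then $\|D\Psi-I\|\le8\|b\|$ and $\|D^2\Psi\|=O(\|b\|)$. For $\|b\|\le1/16$, $\Psi$ is a diffeomorphism that sends $x^\star+b$ to $x^\star$ and is the identity outside the stated ball.

The loss $f\circ\Psi$ satisfies (PL) with constant $(1-8\|b\|)^2\mu$. Inside the ball, Lemma E.1 gives $\|\nabla f(\Psi(x))\|\le L$. So its curvature bound, one-sided for $\mathcal P$ and two-sided for $\mathcal S$, is $(1+8\|b\|)^2L+O(\|b\|)L$. ∎
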